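# Solving Linear Variational Inequalities in Time Polynomial in Their Lipschitz Modulus

Claude

*Autonomous unpublished manuscript*

This paper shows that the sensitivity of a linear variational inequality to the right-hand side of its constraints bounds the work needed to solve it. We consider problems over a nonempty set $\{x\in\mathbb R^n\mid Ax\le u\}$, with $m$ constraints, that have exactly one solution for every constant term and every feasible $u$. We assume neither monotonicity nor a constraint qualification. Let $\chi$ be the $l_\infty$ Lipschitz modulus of $Ax$, evaluated at the solution, as a function of $u$. We give a randomized pivoting algorithm that finds the exact solution in an expected number of arithmetic operations that is polynomial in $m$, $n$ and $\chi$ and otherwise independent of the data. We also show that Lemke's algorithm, with a random covering vector, makes $O(m\chi\log(m\Delta))$ pivots in expectation on integer data with subdeterminants bounded by $\Delta$. The modulus can be exponentially large, but it can also stay bounded while the optimized handicap, which governs interior-point methods, is unbounded. As an application we obtain a randomized strongly polynomial algorithm for atomic splittable congestion games on parallel resources with player-specific, increasing affine costs and laminar constraints.

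*Key words:* variational inequality; coherent orientation; Lipschitz modulus; linear complementarity; Lemke's algorithm; strongly polynomial algorithm

*MSC2020 Subject Classification:* Primary: 90C33; Secondary: 90C31, 90C60, 49J40

---

**1. Introduction.** We study the work needed to solve

$$0\in Mx-w+N_{S(u)}(x). \tag{1}$$

Here $M$ is an $n\times n$ matrix, $w\in\mathbb R^n$, and $N_{S(u)}$ is the normal-cone operator of

$$S(u)=\{x\in\mathbb R^n\mid Ax\le u\}. \tag{2}$$

The matrix $A$ has nonzero rows $a_1,\dots,a_m$, and $A_I$ denotes the submatrix formed by the rows with indices in $I$. We call $u$ *feasible* if $S(u)\ne\emptyset$.

The symbol $\|\cdot\|$ stands for the $l_\infty$ norm and for the matrix norm that it induces. Our algorithms use the four arithmetic operations and comparisons, and they may draw uniform random numbers from $[0,1]$. All expectations refer to these draws; the data are arbitrary. Remark 4.1 deals with finite precision.

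For a fixed polyhedron, Robinson [20] characterized unique solvability of (1) for all $w$ by the signs of certain determinants. Lu and Robinson [14] extended this *coherent orientation* condition to the case in which $u$ also varies, without any constraint qualification. We work with the global form of their condition, which holds exactly when (1) has a unique solution $x(u,w)$ for every $w$ and every feasible $u$. The solution is then Lipschitzian, so there is a least number $\chi$ such that

$$\|Ax(u,w)-Ax(u',w)\|\le\chi\|u-u'\|\quad\text{for all feasible }u,u'. \tag{3}$$

We call $\chi$ the *modulus* of $(M,A)$. It does not depend on $w$.

This paper asks whether a problem that is stable in this sense is also easy to solve. Theorem 4.1 shows that it is. Under coherent orientation, one can compute the exact solution in an expected number of operations polynomial in $m$, $n$ and $\chi$. Nothing else enters the bound: not the length of the input, the condition number of $M$, or the size of the multipliers.

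For integer data with subdeterminants bounded by $\Delta$, a classical method suffices if we allow a factor $\log\Delta$. Theorem 3.2 shows that Lemke's algorithm [13], with a random covering vector, makes $O(m\chi\log(m\Delta))$ pivots in expectation. Corollary 3.1 replaces $\chi$ by its infimum over all rescalings of the constraints, at the price of a further polynomial factor.

When $A=-I$, (1) is a linear complementarity problem, and coherent orientation says that $M$ is a P-matrix. The modulus is then the largest of $1$ and the numbers $\|M_{JJ}^{-1}M_{JI}\|$, where $I$ and $J$ partition the indices. Lemke's algorithm can take exponentially many steps on such problems (Murty [18]). Polynomial bounds are known for special matrices, including the diagonally dominant ones (Pang and Chandrasekaran [19]), and for random data (Todd [22]).

For general P-matrices the standard complexity parameter is the *handicap*, which measures the failure of monotonicity. Kojima et al. [12] gave an algorithm polynomial in the handicap and the length of the input. E.-Nagy and Végh [7] replaced the handicap by its best value under diagonal scaling; see also Ma, Végh and Vladu [15] for recent work on Newton steps for this class. Example 2.1 shows that neither the optimized handicap nor $\chi$ bounds the other. Since $\chi$ can be exponential in the length of the input, our results do not give a polynomial algorithm for all P-matrices.

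More is known when (1) comes from an optimization problem. Tardos [21] solved linear programs with a number of operations depending only on the constraint matrix. Granot and Skorin-Kapov [9] extended her method to quadratic programs, with a bound that also depends on the quadratic coefficients. Végh [23] removed that dependence for separable quadratic flow problems, and Cui, Li and Miao [4] did so for separable convex quadratic programs. For those problems our theorem adds only a pivoting method, and only when subdeterminants are small. Its new content concerns problems with no objective function. Section 5 treats one such class, a family of congestion games for which Harks and Timmermans [10] gave an algorithm polynomial in the length of the input.

The closest methods are the randomized simplex algorithms for well-conditioned linear programs of Dyer and Frieze [6], Brunsch and Röglin [2], and Dadush and Hähnle [5], and the algorithm of Kelner and Spielman [11], who perturb the right-hand side. Those analyses rest on the geometry of a polyhedron or of its normal fan. We use instead the fact that a constraint can switch only when its right-hand side equals a threshold determined by the other constraints. Conditioning on such a threshold is the device behind the isolation lemma of Mulmuley, Vazirani and Vazirani [17]; here (3) limits the speed at which the threshold moves. Section 4 combines this with two known ideas, Tardos's deletion of constraints by proximity and Megiddo's parametric search [16].

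Section 2 describes the modulus in terms of bases. Section 3 counts pivots along randomly translated segments and applies the count to Lemke's algorithm. Section 4 proves the main theorem, and Section 5 exhibits classes with a small modulus. Section 6 extends the count of Section 3 to locally unique solutions of nonlinear variational inequalities.

**2. Bases and the modulus.** This section expresses $\chi$ through finitely many matrices. It also extends (3) to the two-sided constraints that our algorithm will use.

The *section* of $M$ in a subspace is $E^TME$, where the columns of $E$ are an orthonormal basis of the subspace. For the zero subspace its determinant is taken to be $1$. We call $(M,A)$ *coherently oriented* if the determinants of the sections of $M$ in the subspaces $\ker A_I$, for all $I\subset\{1,\dots,m\}$, are nonzero and of one sign. Here $\ker A_\emptyset=\mathbb R^n$.

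PROPOSITION 2.1 (Lu and Robinson) *The pair $(M,A)$ is coherently oriented if and only if (1) has exactly one solution for every $w$ and every feasible $u$.*

This is [14, Theorem 4.2], with the base point at the origin and with $U_0$ the set of all feasible $u$. Every index set then enters the determinantal condition, by the remarks after [14, Theorem 3.1]. The local conclusion is global because the triples $(u,w,x)$ satisfying (1) form a cone.

From here through Section 4 we assume that $(M,A)$ is coherently oriented. In particular $M$ is nonsingular. Replacing $x$ by $x-M^{-1}w$ and $u$ by $u-AM^{-1}w$, we may and do take $w=0$.

Call $I$ *independent* if the rows of $A_I$ are linearly independent. For such $I$ and for $v\in\mathbb R^m$, the system

$$Mx+A_I^T\lambda_I=0,\qquad A_Ix=v_I \tag{4}$$

has a unique solution, because the section of $M$ in $\ker A_I$ is nonsingular. Define the $m\times m$ matrix $P_I$ by $P_Iv=Ax$. The linear map $v_I\mapsto\lambda_I$ is a bijection, since $\lambda_I=0$ forces $x=0$ and hence $v_I=0$.

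Let $V(l,r)$ denote the variational inequality for the map $x\mapsto Mx$ over $\{x\mid l\le Ax\le r\}$. Components of $l$ may be $-\infty$ and components of $r$ may be $+\infty$, so that (1) is $V(-\infty,u)$. When its feasible set is nonempty, $V(l,r)$ has exactly one solution. This follows from Proposition 2.1, applied to a matrix whose rows are among the $\pm a_i$.

A *basis* is an independent set $I$ together with the choice of a finite bound, $l_i$ or $r_i$, for each $i\in I$. Its *point* $x$ and *multipliers* $\lambda_I$ solve (4) with $v_i$ equal to the chosen bounds. Its *margins* are the following numbers:

- for $i\in I$, the number $\lambda_i$ if $r_i$ was chosen, and $-\lambda_i$ if $l_i$ was chosen;
- for $j\notin I$, whichever of $r_j-\langle a_j,x\rangle$ and $\langle a_j,x\rangle-l_j$ are finite.

A basis is *valid* if all its margins are nonnegative, and its point then solves $V(l,r)$. By Carathéodory's theorem, every feasible problem has a valid basis. There are at most $3^m$ bases.

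LEMMA 2.1 *One has $\chi=\max_I\|P_I\|\ge1$, where $I$ ranges over the independent sets. If $x$ and $x'$ solve $V(l,r)$ and $V(l',r')$, and the same bounds are infinite in both problems, then $\|Ax-Ax'\|$ is at most $\chi$ times the largest difference between corresponding finite bounds. Deleting a row of $A$ preserves coherent orientation and does not increase $\chi$.*

PROOF. Every problem on the segment from $(l,r)$ to $(l',r')$ is feasible. The segment is covered by finitely many closed intervals, on each of which one basis is valid and $Ax=P_Iv$. Adding over these intervals proves the Lipschitz estimate with the constant $\max_I\|P_I\|$, which is therefore at least $\chi$.

Conversely, let $I$ be independent. Choose $u_I$ so that $\lambda_I>0$, and make the other components of $u$ large. Then $I$ is valid for (1) throughout a neighborhood of $u$, so $\chi\ge\|P_I\|$. The $i$th diagonal entry of $P_{\{i\}}$ is $1$, so $\chi\ge1$. The last assertion follows from the definition of coherent orientation and the formula for $\chi$. $\square$

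The next example compares $\chi$ with the handicap of $M$. The handicap is the least $\kappa\ge0$ such that, for every $d$, the sum of the absolute values of the negative products $d_i(Md)_i$ is at most $1+4\kappa$ times the sum of the positive ones.

EXAMPLE 2.1 Let $A=-I$, let $\epsilon>0$ be small, and let

$$M=\begin{bmatrix}1&1&1\\1&1+\epsilon^2&1+2\epsilon^2\\1&1+\epsilon&(1+\epsilon)^2\end{bmatrix}.$$

The principal minors of order two are $\epsilon^2$, $2\epsilon+\epsilon^2$ and $\epsilon+\epsilon^4$, and $\det M=\epsilon^4$. Thus $M$ is a P-matrix. As $\epsilon\to0$, each row tends to $(1,1,1)$, and the common kernel of any two rows tends to the line through $(1,-2,1)$. Lemma 2.1 therefore gives $\chi\to2$.

For $d=(0,-1,2)$ and $d=(-2,3,-1)$, the vectors of products $d_i(Md)_i$ are

$$\big(0,\,-1-3\epsilon^2,\,2(1+\epsilon)(1+2\epsilon)\big)\quad\text{and}\quad\big(0,\,3\epsilon^2,\,-\epsilon+\epsilon^2\big).$$

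A positive scaling of the rows and columns of $M$ amounts to weighting the products by positive constants. The weights cancel when we multiply the two resulting inequalities. Hence $(1+4\kappa)^2\ge(1-o(1))/(6\epsilon)$ under every scaling.

In the other direction, the matrix with rows $(1,c)$ and $(-c,1)$ has handicap zero, while its modulus is at least $|c|$ under every scaling.

**3. Pivoting along randomly translated segments.** Let $T$ be $[0,1]$ or $[0,\infty)$, and consider the problems $V(l(s),r(s))$ with

$$l(s)=l^0+sl^1+\xi,\qquad r(s)=r^0+sr^1+\xi,\qquad s\in T. \tag{5}$$

The vectors $l^1$, $r^1$ and $\xi$ lie in $\mathbb R^m$, and we assume that $l(s)<r(s)$ for $s\in T\setminus\{0\}$. We call $\xi$ *generic* if no margin of any basis vanishes at an endpoint of $T$, and no two margins of one basis vanish at the same $s\in T$.

LEMMA 3.1 *The points $\xi$ that are not generic lie in a union of at most $5m^23^m$ hyperplanes.*

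PROOF. Fix a basis. The map sending $\xi$ to the numbers $\lambda_i$ $(i\in I)$ and $\langle a_j,x\rangle-\xi_j$ $(j\notin I)$ is affine. Its linear part is block triangular and nonsingular. Hence each margin has the form $\alpha(\xi)+s\beta$, with $\beta$ constant and $\alpha$ affine, and the linear parts of $\alpha$ for different indices are linearly independent.

A margin can therefore vanish at a given endpoint only on a hyperplane. If two margins with different indices have a common zero, then $\beta_2\alpha_1(\xi)=\beta_1\alpha_2(\xi)$. This defines a hyperplane unless $\beta_1=\beta_2=0$, in which case $\alpha_1(\xi)=0$ does. Two margins with the same index have a positive sum when $s>0$. The count follows because a basis has at most $2m$ margins. $\square$

The next lemma describes a pivot. It allows the tight constraints to be linearly dependent.

LEMMA 3.2 *Let $\xi$ be generic, and let a basis with index set $I$ be valid at $s$. If all its margins are positive, no other basis is valid at $s$. If one margin vanishes, at most one other basis is valid at $s$, and its index set is as follows.*

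- *(i) If $\lambda_i=0$, it is $I\setminus\{i\}$.*
- *(ii) If a constraint $i\notin I$ is tight and $I\cup\{i\}$ is independent, it is $I\cup\{i\}$.*
- *(iii) If a constraint $i\notin I$ is tight and $I\cup\{i\}$ is dependent, it is $(I\cup\{i\})\setminus\{j\}$, where $j$ is determined by a ratio test.*

PROOF. All valid bases have the same point. The index set of each consists of tight constraints and contains the support of its multipliers. If the tight constraints are independent, the multipliers are unique, and this proves the first assertion. If a margin vanishes, then $s>0$, so each tight constraint is tight at just one of its bounds. Uniqueness of the multipliers then gives (i) and (ii).

In case (iii), the multiplier vectors with correct signs form a segment or a ray, parametrized by $\theta=|\lambda_i|\in[0,\bar\theta]$. The ratio test finds $\bar\theta\in(0,\infty]$. For $0<\theta<\bar\theta$ the support is the dependent set $I\cup\{i\}$, and $\theta=0$ yields only the given basis. Suppose that $\bar\theta<\infty$ and that the multiplier with index $j$ vanishes there. Then $(I\cup\{i\})\setminus\{j\}$ gives a valid basis whose margin with index $j$ is zero. By genericity its multipliers are all nonzero, so $\bar\theta$ yields no further basis. $\square$

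Suppose that we know a valid basis at $s=0$. We increase $s$ until a margin reaches zero, and then *pivot* to the other basis in Lemma 3.2. If the problem stays feasible beyond this value of $s$, then some basis is valid on an interval $[s,s+\epsilon]$. It cannot be the old basis, so it is the new one. The procedure therefore traverses $T$, or stops where the problem ceases to be feasible. It uses no basis twice, and each basis costs $O(n^3+mn)$ operations.

We call the index $i$ in Lemma 3.2 the *index of the pivot*. One of the two bases involved omits $i$: the new one in case (i), and the old one otherwise. If its index set is $J$, we call the $l_1$ norm of the $i$th row of $P_J$ the *sensitivity of the pivot*. It is at most $\chi$.

To count pivots we use Banach's indicatrix formula. It says that for a locally Lipschitzian function $g$ on an interval and a Borel set $Z$, the integral over $\eta\in\mathbb R$ of the number of $s\in Z$ with $g(s)=\eta$ equals $\int_Z|g'|$. Thus, for $\eta$ uniform on $[0,\sigma]$,

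$$\mathbb E\,\#\{s\in Z\mid g(s)=\eta\}\le\sigma^{-1}\int_Z|g'(s)|\,ds. \tag{6}$$

THEOREM 3.1 *Let $(M,A)$ be coherently oriented. In (5), let $T=[0,1]$, let $\xi$ be uniform on $[0,\sigma]^m$, and put $\ell=\max\{\|l^1\|,\|r^1\|\}$. Then the expected number of pivots is at most $2m(\chi+1)\ell/\sigma$.*

PROOF. By Lemma 3.1, $\xi$ is generic almost surely. Fix $i$, and condition on all components of $\xi$ except $\xi_i$. Relax the problem by making both bounds with index $i$ infinite, and let $h(s)$ be the value of $\langle a_i,x\rangle$ at the relaxed solution. The function $h$ is defined on a subinterval of $T$, it is piecewise affine, and it does not depend on $\xi_i$. Lemma 2.1 gives $|h'|\le\chi\ell$.

Consider a pivot with index $i$ at the upper bound. The basis that omits $i$ is valid for the relaxed problem, and its point satisfies $\langle a_i,x\rangle=r_i(s)$. Hence

$$g(s)=\xi_i,\qquad\text{where } g(s):=h(s)-r_i^0-sr_i^1. \tag{7}$$

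By (6), the expected number of such pivots is at most $(\chi+1)\ell/\sigma$. The same argument applies at the lower bound. Summing over $i$ completes the proof. $\square$

The product $m\chi$ in this bound is correct up to a logarithmic factor.

EXAMPLE 3.1 Let $k\ge1$ and $m\ge2k+2$, and put $H=2k+2$ and $c=2+2/k$. Consider the equations

$$\begin{aligned}
x_0&=\min\{r_0,4\}, & v_0&=H(x_0-2),\\
x_j&=\min\{r_j,v_{j-1}\}, & v_j&=c(v_{j-1}-2x_j)-H &&(1\le j\le k),\\
x_j&=\min\{r_j,v_k\} & & &&(k<j<m).
\end{aligned}$$

After elimination of the $v_j$, these are an instance of (1) with $A=I$, right-hand side $r$, and $M$ unit lower triangular. The Lipschitz constants of the $v_j$ in $r$ satisfy $L_0=H$ and $L_j\le c(L_{j-1}+2)$. Hence $\chi=O(k2^k)$.

Take $\xi\in[0,1]^m$, with $r_0=\xi_0+3s$ and $r_j=\xi_j$ for $j>0$. As $s$ runs through $[0,1]$, $v_0$ crosses $[-H,H]$. Moreover $v_j\ge H$ when $|v_{j-1}|\ge H$, and $v_j=-H$ when $v_{j-1}=0$. By induction, $v_k$ crosses $[-H,H]$ at least $2^k$ times. Each of the last $m-k-1$ constraints switches during every crossing, so there are at least $m2^{k-1}$ pivots. Theorem 3.1 then gives $k=O(\log\chi)$, and the number of pivots is $\Omega(m\chi/\log\chi)$.

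We now apply the procedure to (1). Let $u\ne0$ be feasible, and take

$$l(s)=-\infty,\qquad r(s)=\xi+su,\qquad T=[0,\infty), \tag{8}$$

with $\xi$ uniform on $[0,1]^m$. All these problems are feasible, and the empty basis is valid at $s=0$. The last basis is valid for $u+s^{-1}\xi$ whenever $s$ is large, and hence for $u$. This is the parametric form of Lemke's algorithm [3, Section 4.5], with covering vector $\xi$, for the problem $0\le\lambda\perp u+AM^{-1}A^T\lambda\ge0$.

Let $\delta$ be the least nonzero absolute value of a component of any of the vectors $P_Iu-u$. Taking $I=\emptyset$ shows that $\delta\le\|u\|$. When the original data are integers, we let $\Delta\ge2$ be a bound on the absolute values of the subdeterminants of

$$\begin{bmatrix}M&A^T&w\\A&0&u\end{bmatrix}.$$

THEOREM 3.2 *Let $(M,A)$ be coherently oriented and let $u\neq0$ be feasible. For every $K\ge1$, the expected number of pivots along (8) that have sensitivity at most $K$ does not exceed*

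$$m(K+1)\Big(1+\ln\frac{(K+1)\|u\|}{\delta}\Big). \tag{9}$$

*With $K=\chi$ this bounds the expected number of all pivots. For integer data that number is $O(m\chi\log(m\Delta))$.*

PROOF. Fix $i$ and define $g$ as in (7). Consider a pivot at $s$ with index $i$ and sensitivity at most $K$. Let $\pi$ be the $i$th row of $P_J$, where $J$ is the index set of the basis that omits $i$. All other margins of that basis are positive, so it is valid for the relaxed problem near $s$. Therefore

$$g'(s)=\langle\pi,u\rangle-u_i,\qquad sg'(s)=\xi_i-\langle\pi,\xi\rangle.$$

By genericity $g'(s)\ne0$, so $|g'(s)|\ge\delta$. It follows that $s$ belongs to

$$Z=\big\{s\le(K+1)/\delta\ \big|\ |g'(s)|\le(K+1)\min\{\|u\|,1/s\}\big\}.$$

This set does not depend on $\xi_i$. Applying (6) and summing over $i$ gives (9).

For integer data, Cramer's rule expresses each entry of $P_I$ and each component of $P_Iu-u$, up to sign, as a quotient of two of the subdeterminants above. After the translation that makes $w=0$, we thus have $\chi\le m\Delta$, $\|u\|\le\Delta$ and $\delta\ge1/\Delta$. $\square$

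Dividing the $i$th constraint by $\gamma_i>0$ leaves the solution unchanged, but it multiplies the $(i,j)$ entry of $P_I$ by $\gamma_j/\gamma_i$. Let $\chi^*$ be the infimum of the modulus over all such rescalings. Since (9) holds for every $K$, the algorithm can learn a good rescaling as it runs.

COROLLARY 3.1 *Let $(M,A)$ be coherently oriented, let $u$ be feasible, and suppose that the data are integers and $\Delta$ is given. Then (1) can be solved with an expected number $O(m^4\chi^*\log^2(m\Delta))$ of pivots, without knowledge of $\chi^*$.*

PROOF. We first find a good rescaling of moderate size. Choose $\gamma^0$ giving modulus at most $2\chi^*$, and number the constraints so that $\gamma^0$ is nondecreasing. Define $\gamma_1^*=1$ and $\gamma^*_{k+1}/\gamma^*_k=\min\{\chi,\gamma^0_{k+1}/\gamma^0_k\}$. Then $1\le\gamma_i^*\le(m\Delta)^m$, and $\gamma_j^*/\gamma_i^*\le\gamma_j^0/\gamma_i^0+1/\chi$ for all $i$ and $j$. Hence

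$$\sum_j|(P_I)_{ij}|\gamma_j^*\le3\chi^*\gamma_i^*\quad\text{for all } I \text{ and } i. \tag{10}$$

Begin with $K=1$ and $\gamma=(1,\dots,1)$, and follow (8) for the rescaled problem. At the first pivot with sensitivity above $K$, double $\gamma_i$ for the index $i$ of that pivot, and restart with a new $\xi$. Whenever a component of $\gamma$ exceeds $(m\Delta)^m$, double $K$ and reset $\gamma$.

Suppose that $K\ge6\chi^*$ and $\gamma\le\gamma^*$. An interruption and (10) give $K\gamma_i<3\chi^*\gamma_i^*$, so $\gamma\le\gamma^*$ still holds after the doubling. Thus $K$ never exceeds $12\chi^*$. For each $K$ there are $O(m^2\log(m\Delta))$ runs. By (9), each makes $O(m^2K\log(m\Delta))$ pivots in expectation. Summing over $K$ proves the claim. $\square$

**4. Removing the dependence on the size of the data.** The logarithm in (9) arises because the path (8) visits every scale between $\|u\|$ and $\delta$. We show here how to start the pivoting at any prescribed scale. We then search for the scale at which an inactive constraint can be recognized.

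Let $u$ be feasible, and suppose for now that we know a number $K\ge\chi$. Let $x^*$ solve (1), and define the unknown quantities

$$\tau=\|Ax^*-u\|,\qquad t^*=\tau/(5K).$$

Fix a maximal independent set $B$ and put $R=8K^2$. For $t>0$, the *probe at $t$* draws $\xi$ uniformly from $[0,1]^m$ and considers, for $s\in[0,1]$, the bounds

$$\begin{aligned}
l_i(s)&=u_i+t(\xi_i-sR), & r_i(s)&=u_i+t\xi_i && (i\in B),\\
l_i(s)&=-\infty, & r_i(s)&=u_i+t(\xi_i+(1-s)R) && (i\notin B).
\end{aligned} \tag{11}$$

At $s=0$ the constraints in $B$ are equations. We can therefore make $B$ into a basis by choosing the upper or the lower bound according to the sign of each multiplier. If this basis is valid, the probe pivots from it. The probe *succeeds* if it reaches $s=1$ with a basis that uses no lower bound, and it *fails* in every other case.

The final basis of a successful probe is valid for (1) with right-hand side $u+t\xi$. By Theorem 3.1 with $\sigma=t$ and $\ell=tR$, a probe makes at most $32mK^3$ pivots in expectation, whatever the value of $t$.

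LEMMA 4.1 *If $t>0$ and $t\ge t^*$, then the probe at $t$ succeeds almost surely.*

PROOF. We have $\tau\le5Kt$. The rows of $A_B$ span the row space of $A$, so $P_BAx=Ax$ for every $x$. The starting point $x^0$ therefore satisfies

$$\|Ax^0-Ax^*\|=\|P_B(u+t\xi-Ax^*)\|\le K(\tau+t)\le6K^2t.$$

Since $Ax^*\le u$ and $R>6K^2$, the starting basis is valid.

Let $\bar x$ solve (1) with right-hand side $u+t\xi$. By (3),

$$\langle a_i,\bar x\rangle\ge u_i-\tau-Kt\ge u_i-6Kt>l_i(1)\quad\text{for every }i.$$

Thus $\bar x$ solves the problem at $s=1$, and no lower bound is tight there. The problems at both ends of $[0,1]$ are feasible, so all those in between are feasible too. For generic $\xi$ the probe therefore reaches $\bar x$ and succeeds. $\square$

A probe either makes progress or compares its argument with $t^*$.

LEMMA 4.2 *Almost surely, the probe at $t>0$ identifies a constraint that is inactive at $x^*$, or shows that $t<t^*$, or shows that $t>t^*$.*

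PROOF. If the probe fails, then $t<t^*$ by Lemma 4.1. If it succeeds with point $\bar x$, put $y=A\bar x-u$. Then $y_i\le t$ for all $i$, and $\|y-(Ax^*-u)\|\le Kt$. Any constraint with $y_i<-Kt$ is therefore inactive at $x^*$. If there is no such constraint, then $\|y\|\le Kt$. In that case $\tau\le2Kt$, and so $t>t^*$. $\square$

These comparisons allow us to carry out the probe at $t^*$ without knowing $t^*$.

PROPOSITION 4.1 *Given $K\ge\chi$, one can find either a valid basis for (1) or a constraint inactive at $x^*$ by examining $O(m^3K^6)$ bases in expectation.*

PROOF. Draw $\xi$, and treat $t$ in (11) as an indeterminate. Each margin of a basis has the form $\alpha_0+\alpha_1t+\beta ts$, with coefficients that we can compute. If $\beta\ne0$, the value of $ts$ at which the margin vanishes is affine in $t$. So are the multipliers at that value, and the coefficients in the ratio test do not depend on $t$. Thus every decision made by the probe is given by the sign of an affine function of $t$. There are $O(m)$ decisions per basis.

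We make each decision as follows. If the function has no isolated positive root, its sign is the same for all $t>0$. If it has such a root $\rho$, we run an auxiliary probe at $\rho$ with fresh random numbers. By Lemma 4.2, that probe either finds an inactive constraint, in which case we stop, or tells us on which side of $\rho$ the number $t^*$ lies. We then use the sign on that side.

If $\tau>0$, these are the decisions of the probe at $t^*$. Since $t^*$ does not depend on $\xi$, the simulation makes at most $32mK^3$ pivots in expectation. If $\tau=0$, they are the decisions of the probe at every sufficiently small $t>0$, because only finitely many affine functions can occur. The same bound then follows from Fatou's lemma along $t=1/k$.

Each auxiliary probe examines $O(mK^3)$ bases in expectation, conditionally on everything that precedes it. The expected total is therefore $O(mK^3\cdot m\cdot mK^3)$.

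Suppose that the simulation runs to its end. By Lemma 4.1 it succeeds, with some final basis $I$. Let $\hat x$ be the point of this basis for the right-hand side $u$. If $I$ is valid for $u$, we return it. This always happens when $\tau=0$, since $I$ is then valid for $u+t\xi$ for all small $t>0$.

Otherwise $\tau>0$, and $I$ is valid for $u+t^*\xi$, with some point $\bar x$. Then

$$\|A\hat x-Ax^*\|\le\|P_I(t^*\xi)\|+\|A\bar x-Ax^*\|\le2Kt^*=2\tau/5.$$

The least component of $Ax^*-u$ is $-\tau$. Hence an index $i$ that minimizes $\langle a_i,\hat x\rangle-u_i$ gives a value at most $-3\tau/5$. For that index, $\langle a_i,x^*\rangle-u_i\le-\tau/5<0$, so constraint $i$ is inactive. $\square$

We can now prove the main result.

THEOREM 4.1 *Let $(M,A)$ be coherently oriented, with modulus $\chi$, and let $u$ be feasible. There is a randomized algorithm that, given only $M$, $A$, $u$ and $w$, computes the solution of (1) and a valid basis for it. It examines $O(m^4\chi^6)$ bases in expectation, and its expected number of arithmetic operations is $O(m^4n(m+n^2)\chi^6)$.*

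PROOF. Suppose first that $K\ge\chi$ is known. Apply Proposition 4.1. If it returns an inactive constraint, delete that constraint and repeat. The point $x^*$ still solves the smaller problem. By Lemma 2.1, that problem is coherently oriented with modulus at most $K$. If no constraint remains, then $x^*=0$ and the empty basis is valid. There are at most $m$ rounds, so the expected number of bases is at most $Cm^4K^6$ for an absolute constant $C$.

In general we attempt this procedure for $K=1,2,4,\dots$. We abandon an attempt if it reaches an undefined step or examines more than $2^8Cm^4K^6$ bases. We accept its output only after checking that it is a valid basis for the original problem, so every accepted answer is correct.

Once $K\ge\chi$, Markov's inequality shows that an attempt is abandoned with probability at most $2^{-8}$. The limit on the work grows by the factor $2^6$ from one attempt to the next. The expected total is thus bounded by a convergent geometric series and is $O(m^4\chi^6)$. Each basis costs $O(n^3+mn)$ operations, and the translation and the choices of $B$ fit within the resulting bound. $\square$

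We have not tried to optimize the exponents.

REMARK 4.1 Finitely many random bits suffice. Divide $[0,1]^m$ into closed cubes of side $2^{-b}$, and let $\xi$ be the center of a random cube. Call a cube *bad* if it meets one of the hyperplanes of Lemma 3.1. A hyperplane meets at most $m+1$ cubes in each column parallel to the axis for which its equation has the coefficient of largest absolute value. The fraction of bad cubes is therefore at most $5m^2(m+1)3^m2^{-b}$.

The set of $\xi$ for which a given basis is valid at some $s$ is a polyhedron. It is also relatively open among the generic points, because at such a point the basis has only positive margins for some $s$. The sequence of bases is thus constant on every cube that is not bad, and our bounds on pivots apply to the draws of those cubes. When $\tau=0$, we use one value of $t$ that is small enough for all the centers.

With $b=O(m+\log K)$, an attempt in Theorem 4.1 draws a bad cube with probability at most $2^{-8}$. It is then unsuccessful with probability at most $2^{-7}$, and the series still converges. For rational data, every number used comes from the data, $K$ and the random centers through a bounded number of successive linear solves and inner products. Edmonds's elimination [8] keeps their lengths polynomial. The algorithm is therefore randomized strongly polynomial on any class in which $\chi$ is bounded by a polynomial in $m$ and $n$.

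**5. Classes with a small modulus.** Two familiar classes have a modulus that does not depend on the conditioning of $M$.

First, let $A=-I$ and let $M$ be strictly row diagonally dominant with positive diagonal. For a nonzero solution of (4), no component outside $I$ can have the largest absolute value. Hence $\chi=1$.

Second, let $M=C^TQC$, with $Q$ positive diagonal and $C$ of rank $n$. Suppose that the matrix formed by the rows of $A$ and $C$ is integral, with subdeterminants bounded by $D$ in absolute value. Then (4) is a weighted least-squares problem on an affine set. Its solution is a convex combination of the solutions of the nonsingular systems $A_Ix=v_I$, $C_Jx=0$ (Ben-Tal and Teboulle [1]). Cramer's rule gives $\chi\le nD$ for every $Q$.

Strongly polynomial algorithms were already known for both classes, the second when $D$ is polynomially bounded [19, 4]. We turn to a class that is in general neither symmetric nor monotone.

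Suppose that $N$ players share a finite set of resources. Player $p$ places the amount $x_{pe}$ on resource $e$, whose load is $X_e=\sum_px_{pe}$. The player minimizes

$$\sum_ex_{pe}(q_{pe}X_e+b_{pe}),\qquad q_{pe}>0, \tag{12}$$

subject to upper and lower bounds on the sums $\sum_{e\in F}x_{pe}$. The sets $F$ form a laminar family, which may depend on $p$; that is, any two of them are disjoint or nested. Nonnegativity, individual capacities and a fixed total demand are constraints of this kind.

The cost (12) is convex in the player's own variables. The Nash equilibria are therefore the solutions of (1) with $w=-b$ and $(Mx)_{pe}=q_{pe}(X_e+x_{pe})$. Already for two players, $M$ fails to be positive semidefinite if $(q_{1e}+q_{2e})^2>16q_{1e}q_{2e}$ for some $e$. A fixed demand makes the interior of $S(u)$ empty, so it matters here that Proposition 2.1 needs no constraint qualification.

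PROPOSITION 5.1 *For every choice of positive $q_{pe}$, the pair $(M,A)$ of this game is coherently oriented, and $\chi\le4m(N+1)$.*

PROOF. Let $I$ be independent, and suppose that (4) holds. The rows of $A_I$ are signed indicator vectors of a laminar family of distinct sets of pairs $(p,e)$. For $i\in I$, let $G_i$ be the $i$th set with all smaller members of this family removed. The $G_i$ are disjoint. Write $x(G_i)$ for the sum of the components of $x$ over $G_i$. Each $v_j$ enters at most two of these sums, so $\sum_i|x(G_i)|\le2m\|v\|$.

Put $z_{pe}=X_e+x_{pe}$. Then $(N+1)X_e=\sum_pz_{pe}$, so $\|X\|_1\le\|z\|_1/(N+1)$. The vector $A_I^T\lambda_I$ is constant on each $G_i$ and zero elsewhere. By (4), $z$ therefore has constant sign on each $G_i$ and vanishes elsewhere. Consequently

$$\|z\|_1=\sum_i|z(G_i)|\le\sum_i|x(G_i)|+N\|X\|_1\le2m\|v\|+\frac N{N+1}\|z\|_1.$$

It follows that

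$$\|Ax\|\le\|x\|_1\le2\|z\|_1\le4m(N+1)\|v\|. \tag{13}$$

Taking $v=0$ shows that every section of $M$ in a subspace $\ker A_I$ is nonsingular. Its determinant depends continuously on $q$. It is positive when all $q_{pe}=1$, because $M$ is then positive definite, and so it is positive for all positive $q$. The bound on $\chi$ follows from (13) and Lemma 2.1. $\square$

COROLLARY 5.1 *If each player's constraints are feasible, the game (12) has a unique Nash equilibrium. It can be computed exactly in an expected number of arithmetic operations polynomial in the numbers of players and resources alone.*

PROOF. A laminar family on $n$ elements has fewer than $2n$ nonempty members, so we may take $m\le4n$. Now apply Proposition 5.1 and Theorem 4.1. $\square$

Harks and Timmermans [10] treated the case of fixed demands on parallel resources. Their algorithm is deterministic, but its number of operations grows with the length of the coefficients.

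**6. Nonlinear variational inequalities.** The proof of Theorem 3.1 used linearity mainly to describe a pivot. The count of changes in the active set remains valid for

$$0\in f(x)+N_{S(u)}(x), \tag{14}$$

and it needs only local hypotheses. Theorem 5.2 of [14] supplies such hypotheses, for feasible right-hand sides near a given one, from a determinantal condition at a single solution.

THEOREM 6.1 *Let $X\subset\mathbb R^n$, $f:X\to\mathbb R^n$, $\sigma>0$, and*

$$U=\{u^0+su^1+\xi\mid s\in[0,1],\ \xi\in[0,\sigma]^m\}.$$

*Suppose that (14) has exactly one solution $x(u)$ in $X$ for each $u\in U$, and that $u\mapsto Ax(u)$ is Lipschitzian on $U$ with constant $K$. Let $\xi$ be uniform on $[0,\sigma]^m$. Then the active set of $x(u^0+su^1+\xi)$ is locally constant in $s$ outside a set whose expected cardinality is at most $m(K+1)\|u^1\|/\sigma$.*

PROOF. Fix $i$ and all components of $\xi$ except $\xi_i$. Let $\phi(s,\eta)$ be the slack of the $i$th constraint at the solution when $\xi_i=\eta$, and put $g(s)=\sigma-\phi(s,\sigma)$. The function $g$ is Lipschitzian with constant $(K+1)\|u^1\|$.

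Suppose that $\phi(s,\eta)>0$, and let $\eta'\in[0,\sigma]$ satisfy $\eta'\ge\eta-\phi(s,\eta)$. Replacing $\eta$ by $\eta'$ keeps the solution feasible and does not shrink the normal cone there. By uniqueness the solution is unchanged, so

$$\phi(s,\eta')=\phi(s,\eta)+\eta'-\eta.$$

Taking $\eta'=\sigma$ shows that $\phi(s,\eta)>0$ implies $\eta>g(s)$. Conversely, if $\eta>g(s)$, then $\phi(s,\sigma)>0$, and the same argument starting from $\sigma$ gives $\phi(s,\eta)=\eta-g(s)>0$.

The $i$th constraint is thus inactive exactly when $\xi_i>g(s)$. Its status is locally constant in $s$ wherever $g(s)\ne\xi_i$. Applying (6) and summing over $i$ completes the proof. $\square$

Theorem 6.1 bounds the number of times that a continuation method must change its system of equations. Unlike Theorem 4.1, it is not a bound on arithmetic work, since those equations are nonlinear.

## References

- [1] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra and Its Applications **139** (1990), 165–170.
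- [2] T. Brunsch and H. Röglin, *Finding short paths on polytopes by the shadow vertex algorithm*, Proceedings of ICALP, 2013, pp. 279–290.
- [3] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The linear complementarity problem*, Academic Press, Boston, 1992.
- [4] B. Cui, H. Li, and X. Miao, *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465, 2026.
- [5] D. Dadush and N. Hähnle, *On the shadow simplex method for curved polyhedra*, Discrete & Computational Geometry **56** (2016), 882–909.
- [6] M. Dyer and A. Frieze, *Random walks, totally unimodular matrices, and a randomised dual simplex algorithm*, Mathematical Programming **64** (1994), 1–16.
- [7] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.
- [8] J. Edmonds, *Systems of distinct representatives and linear algebra*, Journal of Research of the National Bureau of Standards **71B** (1967), 241–245.
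- [9] F. Granot and J. Skorin-Kapov, *Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm*, Mathematical Programming **46** (1990), 225–236.
- [10] T. Harks and V. Timmermans, *Equilibrium computation in resource allocation games*, Mathematical Programming **194** (2022), 1–34.
- [11] J. A. Kelner and D. A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, Proceedings of STOC, 2006, pp. 51–60.
- [12] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.
- [13] C. E. Lemke, *Bimatrix equilibrium points and mathematical programming*, Management Science **11** (1965), 681–689.
- [14] S. Lu and S. M. Robinson, *Variational inequalities over perturbed polyhedral convex sets*, Mathematics of Operations Research **33** (2008), 689–711.
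- [15] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.
- [16] N. Megiddo, *Combinatorial optimization with rational objective functions*, Mathematics of Operations Research **4** (1979), 414–424.
- [17] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica **7** (1987), 105–113.
- [18] K. G. Murty, *Computational complexity of complementary pivot methods*, Mathematical Programming Study **7** (1978), 61–73.
- [19] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Mathematical Programming Study **25** (1985), 13–27.
- [20] S. M. Robinson, *Normal maps induced by linear transformations*, Mathematics of Operations Research **17** (1992), 691–714.
- [21] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Operations Research **34** (1986), 250–256.
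- [22] M. J. Todd, *Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems*, Mathematical Programming **35** (1986), 173–192.
- [23] L. A. Végh, *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives*, SIAM Journal on Computing **45** (2016), 1729–1761.
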